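# A Short Proof of the Corrected Recovery Guarantee for Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Feng, Xu, Mannor and Yan (NIPS 2014), which bounds the error of their algorithm RoLR under adversarial outliers. The theorem is false as printed, so we cannot prove it verbatim. We give a short, self-contained proof of a corrected version. It has the same three error terms, with constants no larger when the third term is written in terms of the algorithm's threshold. The threshold, the failure probability and the design assumptions must be amended, and we show that a change to each is unavoidable. The proof examines only the samples that RoLR would retain at the true parameter, and needs no empirical process theory.

## 1 Introduction

Logistic regression (LR) models a binary label through a linear function $\langle\beta^*,x\rangle$ of the covariates. A single corrupted sample can ruin its maximum likelihood estimate. Feng, Xu, Mannor and Yan [6] proposed RoLR as a remedy. It discards samples whose norm reaches a threshold $T$, and then maximizes a trimmed correlation between labels and predictions. Their Theorem 1 asserts that, with $\lambda$ outliers per authentic sample, the error is asymptotically $O(\lambda)$ in every dimension $p$.

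A simple example shows why this needs amending. A standard Gaussian sample has norm about $\sqrt p$, but contributes only a constant to the correlation with $\beta^*$. An outlier of the same norm passes the threshold and can point entirely against $\beta^*$. An outlier fraction of order $1/\sqrt p$ therefore cancels the signal. Section 4 makes this rigorous for every threshold.

What remains true has a simple proof. The trimmed correlation is a minimum of linear functions. Let $\langle w,\cdot\rangle$ be one that attains the minimum at $\beta^*$. The output $\hat\beta$ then satisfies $\langle w,\hat\beta-\beta^*\rangle\ge0$, and Cauchy–Schwarz bounds the error by the distance from $w$ to a multiple of $\beta^*$. One exponential moment controls that distance. The argument in [6] uses symmetrization, concentration for Gaussian processes and a uniform deviation bound, and we need none of these. Complete proofs follow in the supplementary material.

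## 2 Related Works

RoLR combines the correlation maximization of Plan and Vershynin [10] with trimming in the spirit of Chen *et al.* [2]. The only analysis of it that we know is the one in [6]. That analysis also begins by comparing $\hat\beta$ and $\beta^*$ on a common set of retained samples. It then applies a bound for independent samples to the data-dependent set of trimmed ones, and uses a bound on $\|\hat\beta-\beta^*\|^2$ as a bound on $\|\hat\beta-\beta^*\|$. We rely on none of its lemmas.

The closest argument to ours is that of Plan, Vershynin and Yudovina [11, Proposition 1.1 and Remark 2.4]. For uncorrupted data, they bound the error in direction by the error of the mean of the vectors $y_ix_i$. We extend this reduction to the trimmed objective.

Our other ingredients are also known. Writing a sum of smallest margins as a minimum over weights appears in [6] and underlies the geometry of the $\nu$-SVM [3, 14]. Lemma 1 is the Gaussian averaging device used by Hsu *et al.* [7]. The identity in Lemma 2 goes back to Brillinger [1]. Controlling all small subsets of the clean data is standard in robust estimation [13].

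Our counterexample is in the spirit of Long and Servedio's limit on convex surrogates under malicious noise [9]. A term of order $\lambda\sqrt p$ also appears in later bounds of Feng *et al.* [5] for trimmed linear regression. Other algorithms achieve a better dependence on dimension [4, 8, 12].

## 3 Robust Logistic Regression

### 3.1 Problem Setup

Let $\beta^*\in\mathbb R^p$ be a unit vector. We observe $n$ i.i.d. authentic samples $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ with

$$\mathbb P\{y_i=1\mid x_i,v_i\}=\frac1{1+e^{-\langle\beta^*,x_i\rangle-v_i}},\tag{1}$$

where $v_i\sim\mathcal N(0,\sigma_e^2)$ is independent of $x_i$. An adversary who sees them adds at most $n_1$ arbitrary samples. Write $\lambda=n_1/n$ and $z_i=y_ix_i$.

**Definition 1** (Sub-Gaussian vector). *A random vector $V\in\mathbb R^p$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle u,V\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^p$.*

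For centered vectors, this agrees with the moment definition in [6] up to an absolute factor in $\sigma$. Two scalings occur in [6]: its Definition 1 divides the covariance by $n$, while its proofs and simulations use $\mathcal N(0,\sigma_x^2I)$. We leave $\sigma$ free, which covers both. The following lemma is our only concentration tool.

**Lemma 1.** *If $V$ is $\sigma$-sub-Gaussian, then $\mathbb E\exp\big(\|V\|^2/(4\sigma^2)\big)\le2^{p/2}$.*

### 3.2 RoLR Algorithm

---
**Algorithm 1** RoLR [6], with threshold $T$

**Preprocessing**: Keep $R=\{i:\|x_i\|<T\}$, and let $m=\min(n,|R|)$.

**Output**: Any maximizer $\hat\beta$, over $\|\beta\|\le1$, of
$$F(\beta)=\min_{S\subseteq R,\ |S|=m}\ \frac1n\sum_{i\in S}\langle\beta,z_i\rangle .$$

---

Thus $nF(\beta)$ is the sum of the $n$ smallest correlations, which is the objective in [6, Eqn. (2)]. If fewer than $n$ samples survive, a case left unspecified there, we sum over all survivors. The threshold printed in [6] is $T_0=4\sqrt{(\log p+\log n)/n}$.

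### 3.3 Performance Guarantee for RoLR

Following [6], define
$$\varphi^+=\frac{\sigma_x^2}3\operatorname{sech}^2\frac{1+\sigma_e^2}2,\qquad \varphi^-=\frac{\sigma_x^2}3+\frac{\sigma_x^2}6\operatorname{sech}^2\frac{1+\sigma_e^2}2 .$$
The published theorem claims that, with probability at least $1-4e^{-c_2n/8}$ for an absolute constant $c_2$,
$$\|\hat\beta-\beta^*\|\le2\lambda\frac{\varphi^-}{\varphi^+}+\frac{2(\lambda+4+5\sqrt\lambda)}{\varphi^+}\sqrt{\frac pn}+\frac{2\lambda\,\sigma_x^2T_0}{\varphi^+}.\tag{2}$$
The factor $\sigma_x^2T_0$ enters the argument in [6] as the bound on the norm of a surviving outlier. It is exactly the threshold when $\sigma_x=1$.

The label model affects our analysis only through the following lemma.

**Lemma 2.** *Under (1) with $x\sim\mathcal N(0,\Sigma)$, the vector $\mathbb E\,yx$ is a positive multiple of $\Sigma\beta^*$. If $\Sigma=\sigma_x^2I$, then*
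$$\mathbb E\,yx=\eta\beta^*,\qquad \eta\ge\frac{\sigma_x^2}{2\sqrt{1+(\sigma_x^2+\sigma_e^2)/2}} .$$
*If also $\sigma_x\le1$, then $\eta\ge\frac32\varphi^+$.*

**Theorem 1** (Parameter recovery).

*(a) Let the authentic samples be i.i.d., with $x$ $\sigma$-sub-Gaussian and $\mathbb E\,yx=\eta\beta^*$ for some $\eta>0$. Let $T\ge4\sigma\sqrt{p+\log n}$, $k=\max(n_1,1)$ and $t>0$. With probability at least $1-2^{p/2}e^{-nt^2/8}-e^{-pk/2}$, for every choice of outliers,*
$$\|\hat\beta-\beta^*\|\le\frac{2\sigma t+3\lambda T}{\eta}.\tag{3}$$

*(b) In particular, assume (1) with $x\sim\mathcal N(0,\sigma_x^2I)$ and $0<\sigma_x\le1$, and let $T\ge4\sigma_x\sqrt{p+\log n}$. With probability at least $1-2e^{-c_2n/8}$, where $c_2=(\sigma_x^2\lambda^2+p/n)/4$,*
$$\|\hat\beta-\beta^*\|\le2\lambda\frac{\varphi^-}{\varphi^+}+\frac8{\varphi^+}\sqrt{\frac pn}+\frac{2\lambda T}{\varphi^+}.\tag{4}$$

**Remark 1.** Inequality (4) is (2) with the corrected threshold and a smaller middle term. For fixed $\sigma_x$ and $\lambda>0$, its failure probability is exponentially small in $n$. However, its last term does not vanish as $n$ grows, so it is weaker than the printed claim.

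For a concrete case, take $\sigma_x=1$, $\sigma_e=0$, $T=4\sqrt{p+\log n}$ and $t=4\sqrt{p/n}$. Then $\eta\ge1/\sqrt6$, and (3) gives
$$\|\hat\beta-\beta^*\|\le20\sqrt{p/n}+30\lambda\sqrt{p+\log n}$$
with probability at least $1-2e^{-p/2}$.

## 4 Lower Bounds for RoLR

We now show why Theorem 1 must differ from the printed statement. First, no threshold makes (2) true.

**Proposition 1** (Breakdown). *Assume (1) with $x\sim\mathcal N(0,\sigma^2I)$. Let $\sigma,T>0$ be arbitrary, let $n\ge p$, and put $\kappa=\max(\sqrt p,\,T/\sigma)$. Add $n_1\ge1$ copies of the outlier $(\frac T2\beta^*,-1)$. With probability at least $1/2$, every output of Algorithm 1 satisfies*
$$\|\hat\beta-\beta^*\|\ge1-\frac4{\lambda\kappa}.$$

Take $\lambda=0.1$, $p=10^4$ and $\sigma_e=0$. The error is at least $0.6$ with probability at least $1/2$, while the right side of (2) tends to a limit below $0.36$ as $n\to\infty$. This refutes (2) under both scalings, $\sigma=1$ and $\sigma=n^{-1/2}$.

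Our convention for $|R|<n$ is not the cause. In the literal setting of [6], with $\sigma=n^{-1/2}$ and $T=T_0$, Lemma 1 shows that the probability of discarding any authentic sample is at most $n2^{p/2}(np)^{-4}\to0$.

The lower bound is at least $1/2$ once $\lambda\ge8/\kappa$. Hence, in any bound linear in $\lambda$, the coefficient of $\lambda$ must be at least of order $\max(\sqrt p,T/\sigma)$. For fixed $\sigma_x$ and $\sigma_e$, Theorem 1 attains this order.

The remaining changes are needed even without outliers.

**Proposition 2** (Clean data). *Let $p=2$ and $n_1=0$. Fix a distribution with $x$ $\sigma$-sub-Gaussian and $\mu=\mathbb E\,yx\ne0$. Let $T\ge4\sigma\sqrt{p+\log n}$ and $n\to\infty$.*

*(a) $\hat\beta\to\mu/\|\mu\|$ in probability.*

*(b) Under (1) with $x\sim\mathcal N(0,\sigma_x^2I)$, for every $C>0$,*
$$\liminf_{n\to\infty}\mathbb P\big\{\|\hat\beta-\beta^*\|>C/\sqrt n\big\}\ge\mathbb P\{|\mathcal N(0,1)|>C\}.$$

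Part (a) shows that sub-Gaussianity alone is insufficient, and that $\mu$ must point along $\beta^*$, as Theorem 1(a) assumes. By Lemma 2, this fails for $\mathcal N(0,\Sigma)$ whenever $\beta^*$ is not an eigenvector of $\Sigma$.

Part (b), with $C=8\sqrt2/\varphi^+$, shows that $c_2$ cannot be an absolute constant. Since this $C$ tends to $0$ as $\sigma_x\to\infty$, it also shows that the printed $\varphi^+$ cannot be used for large $\sigma_x$. Theorem 1(a) and Lemma 2 cover every $\sigma_x$.

## 5 Robust Binary Classification

Theorem 1(a) also applies to the classification model of [6]. There $y=\operatorname{sign}(G)$, with $G=\langle\beta^*,x\rangle+v$ and $x\sim\mathcal N(0,\sigma_x^2I)$. Since $\mathbb E[x\mid G]=\sigma_x^2G\beta^*/(\sigma_x^2+\sigma_e^2)$, the bound (3) holds with $\sigma=\sigma_x$ and
$$\eta=\frac{\sigma_x^2\,\mathbb E|G|}{\sigma_x^2+\sigma_e^2}=\sigma_x^2\sqrt{\frac2{\pi(\sigma_x^2+\sigma_e^2)}} .$$

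## 6 Conclusions

The error of RoLR is controlled by one vector, the normalized sum of the signed samples retained at the true parameter. This gives an elementary proof of the corrected guarantee. For a standard Gaussian design, RoLR tolerates an outlier fraction of order $1/\sqrt{p+\log n}$, and no threshold lets it tolerate more than order $1/\sqrt p$.

---

# Supplementary Material

Throughout, $A$ indexes the authentic samples and $\bar z=\frac1n\sum_{i\in A}z_i$. Sections 1–3 form the entire proof of Theorem 1.

## 1 Proof of Lemma 1

*Proof.* Let $g\sim\mathcal N(0,I_p)$ be independent of $V$. Integrating in either order gives
$$\mathbb E\,e^{\|V\|^2/(4\sigma^2)}=\mathbb E\,e^{\langle g,V\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{\|g\|^2/4}=2^{p/2}.\qquad\square$$

## 2 Proof of Lemma 2

*Proof.* Let $G=\langle\beta^*,x\rangle+v$, so that $\mathbb E[y\mid x,v]=\tanh(G/2)$. Gaussian integration by parts gives
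$$\mathbb E\,yx=\tfrac12\,\mathbb E\big[\operatorname{sech}^2(G/2)\big]\,\Sigma\beta^*.$$
Since $\cosh a\le e^{a^2/2}$, we have $\mathbb E\operatorname{sech}^2(G/2)\ge\mathbb Ee^{-G^2/4}=(1+\frac12\operatorname{Var}G)^{-1/2}$. This is the first bound on $\eta$.

If $\sigma_x\le1$, then $\operatorname{Var}G\le s:=1+\sigma_e^2$. As $s\ge1$, the second bound follows from
$$\sqrt{1+s/2}\le1+s^2/4\le\cosh^2(s/2).\qquad\square$$

## 3 Proof of Theorem 1

*Proof.* We may assume $\lambda\le1$, so that $k\le n$. Otherwise both bounds exceed $2$, because $\eta\le\mathbb E|\langle\beta^*,x\rangle|\le\sigma\le T$ and $\varphi^-\ge\varphi^+$.

**Step 1: reduction to one vector.** Let $S$ attain the minimum defining $F(\beta^*)$. Put $w=\frac1n\sum_{i\in S}z_i$ and $h=\hat\beta-\beta^*$. Then
$$\langle w,\hat\beta\rangle\ge F(\hat\beta)\ge F(\beta^*)=\langle w,\beta^*\rangle,$$
so $\langle w,h\rangle\ge0$. Since $\|\hat\beta\|\le1=\|\beta^*\|$,
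$$\tfrac\eta2\|h\|^2\le-\eta\langle\beta^*,h\rangle\le\langle w-\eta\beta^*,h\rangle .$$
By Cauchy–Schwarz,
$$\|h\|\le\tfrac2\eta\,\|w-\eta\beta^*\|.\tag{S.1}$$

**Step 2: two events for the authentic samples.** Jensen's inequality, the AM–GM inequality and the evenness of $\cosh$ give
$$\mathbb Ee^{\langle u,z-\mathbb Ez\rangle}\le\mathbb Ee^{\langle u,z\rangle}\,\mathbb Ee^{-\langle u,z\rangle}\le\big(\mathbb E\cosh\langle u,x\rangle\big)^2\le e^{\sigma^2\|u\|^2}.$$
By independence, $\bar z-\eta\beta^*$ is $\sigma\sqrt{2/n}$-sub-Gaussian. Lemma 1 and Markov's inequality show that, except with probability $2^{p/2}e^{-nt^2/8}$,
$$\|\bar z-\eta\beta^*\|\le\sigma t.\tag{S.2}$$

Next apply Lemma 1 to each authentic $x_i$. By independence, Markov's inequality and a union bound, the probability that some $k$ of them have $\sum\|x_i\|^2>kT^2/4$ is at most
$$\big(n\,2^{p/2}e^{-T^2/(16\sigma^2)}\big)^k\le e^{-pk/2}.$$
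Outside this event, Cauchy–Schwarz gives
$$\sum_{i\in I}\|x_i\|\le kT/2\quad\text{for all }I\subseteq A\text{ with }|I|\le k.\tag{S.3}$$
In particular, preprocessing discards at most $k-1\le n_1$ authentic samples.

**Step 3: the triangle inequality.** Assume (S.2) and (S.3). The set $S\setminus A$ consists of at most $n_1$ outliers, each of norm below $T$.

We also have $|A\setminus S|\le n_1$. Indeed, if $|S|=n$, then $|A\setminus S|=|S\setminus A|$. Otherwise $S=R$, and $A\setminus S$ is the set of discarded authentic samples. So $A\setminus S$ is empty if $n_1=0$, and satisfies (S.3) with $k=n_1$ if $n_1\ge1$. Therefore
$$\|w-\eta\beta^*\|\le\|\bar z-\eta\beta^*\|+\frac1n\sum_{i\in A\setminus S}\|x_i\|+\frac1n\sum_{i\in S\setminus A}\|x_i\|\le\sigma t+\frac{\lambda T}2+\lambda T.$$
Together with (S.1), this proves (a).

For (b), take $\sigma=\sigma_x$ and $t=6\sqrt{p/n}+\sigma_x\lambda/2$. Since $\eta\ge\frac32\varphi^+$ by Lemma 2, (3) gives
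$$\|h\|\le\frac1{\varphi^+}\Big(\frac{2\lambda\sigma_x^2}3+8\sigma_x\sqrt{\frac pn}+2\lambda T\Big).$$
This implies (4), as $\sigma_x^2/3\le\varphi^-$ and $\sigma_x\le1$. Finally, $nt^2/8\ge\frac92p+\sigma_x^2\lambda^2n/32$ and $pk/2\ge(p+\lambda n)/4$. Each of the two failure probabilities is thus at most $e^{-(p+\sigma_x^2\lambda^2n)/32}=e^{-c_2n/8}$. $\square$

## 4 Proof of Proposition 1

*Proof.* For $i\in A$, let $\xi_i=z_i\mathbf 1\{\|x_i\|<T\}$, and let $\bar\xi$ be their average. The matrix $\xi_i\xi_i^\top$ does not depend on the label. By rotational symmetry, $\mathbb E\,\xi_i\xi_i^\top=a^2I$, where
$$0<a\le\min(\sigma,T/\sqrt p)=T/\kappa.$$
Hence $\|\mathbb E\xi_i\|\le a$ and $\mathbb E\|\bar\xi\|^2\le a^2+pa^2/n\le2a^2$. By Markov's inequality, $\|\bar\xi\|\le2T/\kappa$ with probability at least $1/2$.

Since $F(\hat\beta)\ge F(0)=0$, the $m$ smallest correlations at $\hat\beta$ have a nonnegative sum. The remaining correlations are then nonnegative too. All outliers survive preprocessing, so
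$$0\le\frac1n\sum_{i\in R}\langle\hat\beta,z_i\rangle=\langle\hat\beta,\bar\xi\rangle-\frac{\lambda T}2\langle\hat\beta,\beta^*\rangle .$$
On the event above, this gives $\langle\hat\beta,\beta^*\rangle\le4/(\lambda\kappa)$. The claim follows from $\|\hat\beta-\beta^*\|\ge1-\langle\hat\beta,\beta^*\rangle$. $\square$

## 5 Proof of Proposition 2

*Proof.* By Lemma 1, some sample is discarded with probability at most $2ne^{-T^2/(4\sigma^2)}\le2n^{-3}$. If none is discarded, then $F(\beta)=\langle\beta,\bar z\rangle$, so $\hat\beta=\bar z/\|\bar z\|$ whenever $\bar z\ne0$. The law of large numbers gives (a).

For (b), let $u$ be a unit vector orthogonal to $\beta^*$. Each $\langle u,x_i\rangle$ is independent of $y_i$, so $\sqrt n\langle u,\bar z\rangle\sim\mathcal N(0,\sigma_x^2)$. Also $\|\bar z\|\to\eta\le\sigma_x$. Thus $\sqrt n\langle u,\hat\beta\rangle$ converges in distribution to a centered Gaussian of variance at least $1$. Since $\|\hat\beta-\beta^*\|\ge|\langle u,\hat\beta\rangle|$, the claim follows. $\square$
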